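# Minimax Time Series Prediction Several Steps Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial time series prediction with square loss when each forecast must be issued $h$ rounds in advance. The comparator is a sequence penalized by $\lambda$ times its squared increments. For $h=1$, Koolen, Malek, Bartlett and Abbasi-Yadkori found a minimax strategy that is the same in every dimension. We show that for $h\ge2$ the solution depends on the shape of the outcome set. On an interval, a box or the probability simplex, we find the exact minimax regret and strategy. The strategy uses only the observations at lags $h,2h,3h,\dots$, and every optimal time-invariant linear filter must discard the rest. On a Euclidean ball of dimension greater than $h$ the regret per round is strictly larger, and we determine the regret up to an additive $\sqrt\lambda$. At long lead times, the best guaranteed advantage over a constant forecast decays like $1/h$ on every polytope, but like $\pi^2\lambda/h^2$ on every ball of dimension at least two.

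## 1 Introduction

Forecasts of weather, demand or the position of a moving target are usually needed well before the outcome arrives. In a stochastic linear model the lead time poses little difficulty, since the best $h$-step forecast is obtained by iterating the best one-step forecast.

Koolen et al. [1] replaced the stochastic model by a game against smooth comparator sequences and solved that game for one-step prediction. We ask what the minimax forecast is $h$ steps ahead, and how quickly its value is lost as $h$ grows. For an outcome set $\mathcal X\subset\mathbb R^d$, the problem is

$$
\mathcal R_T^*=\inf_{a_t=a_t(x_1,\dots,x_{t-h})}\ \sup_{x_1,\dots,x_T\in\mathcal X}\ \Bigg[\underbrace{\sum_{t=1}^T\|a_t-x_t\|^2}_{\text{forecast loss}}-\underbrace{\min_{\hat a}\Big\{\sum_{t=1}^T\|\hat a_t-x_t\|^2+\lambda\sum_{t=2}^T\|\hat a_t-\hat a_{t-1}\|^2\Big\}}_{\text{offline value }L^*_\lambda(x)}\Bigg].\tag{1}
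$$

The ends of the comparator are free, as in one of the variants in [1, Appendix C.1]. Pinning them to zero, as in the main example of [1], changes the value by at most $2\sqrt\lambda$.

Our main result solves (1) exactly for scalar data and for probability forecasting with the Brier loss, whenever $h$ divides $T$. Although nothing in the comparator is periodic, the minimax forecast is seasonal. With daily data and a lead time of one week, the forecast for next Monday is a shrunken average of past Mondays. The reason is arithmetic: the worst data take two values, and such sequences satisfy an inequality that general real sequences violate.

On a ball the data can turn gradually along the boundary, and the answer changes. We derive the optimal filter from an interpolation problem in the unit disc, and match its regret with an explicit adversary when $d>h$.

The two solutions agree at short lead times, where the regret per round is asymptotically $h/\sqrt\lambda$. At long lead times both approach the guarantee of a constant forecast, but at different rates. This difference already separates a square from a disc.

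### 1.1 Related Work

For a fixed comparator, Weinberger and Ordentlich [2] showed that delay is handled optimally by interleaving $h$ copies of a one-step strategy. Their lower bound repeats each outcome $h$ times; see also [3, 4]. We use both devices. Their upper bound, however, requires the comparator's cost to split over the $h$ subsequences, which a smoothness penalty does not do. Splitting it by Cauchy–Schwarz loses an unbounded factor in the advantage over a constant forecast (Section 6).

For moving comparators, regret under delay has been studied in online convex optimization [5, 6], with matching orders in terms of path length in [5]. These results do not identify a minimax value or strategy.

Exact square loss games on the simplex and ball without delay are solved in [7], and the role of the smallest enclosing ball appears in Bartlett's lectures [8]. Recursion (7) below is that of [1]. Sabag and Hassibi [9] reduce regret-optimal linear filtering and one-step prediction under an energy constraint to a Nehari problem. Our upper bound on the ball follows that approach and $H^\infty$ design for delay systems [10]. Our lower bound covers nonlinear learners and respects a norm bound in every round, using orthogonal moves as in [11]. The integrality argument in Section 3 is the one behind hypermetric inequalities [12].

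**Outline.** Section 2 treats the offline problem, and Section 3 proves the inequality for two-valued sequences. Section 4 gives the exact minimax solution, and Section 5 treats the ball. Section 6 compares the two as the lead time varies. Section 7 lists open problems.

## 2 Protocol and Offline Problem

Fix $\lambda>0$ and an integer $h\ge1$. In round $t=1,\dots,T$ the learner predicts $a_t\in\mathbb R^d$ knowing only $x_1,\dots,x_{t-h}$, and pays $\|a_t-x_t\|^2$.

The set $\mathcal X$ is compact and has more than one point. Since (1) is translation invariant and scales quadratically, **we take the smallest ball enclosing $\mathcal X$ to be the unit ball $\mathcal B_d$.**

Let $K_T$ be the Laplacian of the path on $T$ vertices and $X=[x_1\cdots x_T]$. By [1, Theorem 1],

$$L^*_\lambda(x)=\operatorname{tr}\big(X(I-(I+\lambda K_T)^{-1})X^{\mathsf T}\big).$$

Put $\nu=\cosh^{-1}(1+\frac1{2\lambda})$ and $\rho=e^{-\nu}$. Then $\lambda=\rho/(1-\rho)^2$ and $1/\sinh\nu=2\lambda/\sqrt{1+4\lambda}\le\sqrt\lambda$. On $\mathbb Z$ or on a cycle, the offline value is the quadratic form with Fourier multiplier

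$$q_\lambda(z)=\frac{\lambda|1-z|^2}{1+\lambda|1-z|^2}=\rho\,\frac{|1-z|^2}{|1-\rho z|^2}=1-\frac{(1-\rho)^2}{|1-\rho z|^2},\qquad |z|=1.\tag{2}$$

We write $\int$ for the average over the unit circle, and $x(z)=\sum_tx_tz^t$.

**Lemma 1.** *Let $x_1,\dots,x_T\in\mathcal B_d$.*

*(a) Every square-summable extension of $x$ to $\mathbb Z$ satisfies $L^*_\lambda(x)\le\int q_\lambda\|x(z)\|^2$.*

*(b) The extension by zeros satisfies $\int q_\lambda\|x(z)\|^2\le L^*_\lambda(x)+1/\sinh\nu$.*

*(c) Adding $\lambda(\|\hat a_1\|^2+\|\hat a_T\|^2)$ to the penalty increases $L^*_\lambda(x)$ by at most $2\sqrt\lambda$.*

*Proof.* For (a), restrict the optimal comparator on $\mathbb Z$ to $1,\dots,T$.

For (b), the Fourier coefficients of $1-q_\lambda$ are $r_j=\frac{1-\rho}{1+\rho}\rho^{|j|}$. Applying $(I+\lambda K_T)^{-1}$ amounts to extending a sequence by repeated reflection and convolving with $r$. So this matrix has unit row sums, and its $(s,t)$ entry is at least $r_{s-t}$. Hence

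$$\int q_\lambda\|x(z)\|^2-L_\lambda^*(x)=\sum_{s,t=1}^T\big((I+\lambda K_T)^{-1}_{st}-r_{s-t}\big)\langle x_s,x_t\rangle\le2\sum_{j\ge1}jr_j=\frac1{\sinh\nu}.$$

For (c), let $K'=K_T+e_1e_1^{\mathsf T}+e_Te_T^{\mathsf T}$. The increase is the quadratic form of $\lambda(I+\lambda K_T)^{-1}(K'-K_T)(I+\lambda K')^{-1}$, whose factors are entrywise nonnegative. It is therefore largest on constant unit data, where it equals

$$\sum_{t=1}^T\frac{\rho^t+\rho^{T+1-t}}{1+\rho^{T+1}}\le\frac{2\rho}{1-\rho}\le2\sqrt\lambda.\qquad\square$$

A strategy is *linear* if each prediction is a fixed linear combination, with scalar coefficients, of the available outcomes. It is a *filter* if the coefficients depend only on the lag, so that $a_t=\sum_{j=h}^{t-1}w_jx_{t-j}$.

**Lemma 2.** *(a) The regret per round $c(\mathcal X)=\lim_T\mathcal R_T^*/T$ exists, and $\mathcal R_T^*\ge c(\mathcal X)T$ for all $T$.*

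*(b) On a polytope, the regret of a linear strategy is maximized by a sequence of vertices.*

*Proof.* Cutting a sequence in two removes a penalty term, and the learner can restart at the cut. So $\mathcal R^*_T$ is subadditive, which gives (a). For (b), the coefficient of $\|x_t\|^2$ is at least one in the learner's loss and at most one in $L^*_\lambda$. The regret is thus convex in each $x_t$ separately. $\square$

## 3 Subsampling Two-valued Sequences

Let $T=nh$. Divide the rounds into $n$ consecutive *blocks* of length $h$, and let $x^{(i)}=(x_i,x_{h+i},\dots,x_{(n-1)h+i})$ for $1\le i\le h$. Define

$$\sigma=\rho^h,\qquad\mu=\frac{\sigma}{(1-\sigma)^2},\qquad\kappa=\frac{\sinh h\nu}{h\sinh\nu}.$$

**Theorem 3.** *If $x_1,\dots,x_T\in\mathbb R$ take at most two values, then*

$$L^*_\lambda(x)\ \ge\ \kappa\sum_{i=1}^hL^*_\mu(x^{(i)}).\tag{3}$$

*Equality holds for every real sequence that is constant on each block.*

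*Proof.* For the inequality we may assume that the two values are $0$ and $1$.

*Passing to a cycle.* Extend $x$ to $\mathbb Z/2T\mathbb Z$ by $x_{2T+1-t}=x_t$. The optimal comparator shares this symmetry, so the cyclic offline value is $2L^*_\lambda(x)$.

The $i$-th subsequence of the extension is $x^{(i)}$ followed by the reversal of $x^{(h+1-i)}$. Deleting two penalty terms shows that its cyclic offline value with parameter $\mu$ is at least $L_\mu^*(x^{(i)})+L_\mu^*(x^{(h+1-i)})$. Equality holds when these two sequences coincide.

It therefore suffices to show that the cyclic quadratic form with multiplier $q_\lambda(z)-\kappa q_\mu(z^h)$ is nonnegative on $0/1$ sequences and vanishes on block-constant ones.

*An identity.* By (2),

$$|1-\sigma z^h|^2q_\lambda(z)=|1-\sigma z^h|^2-(1-\rho)^2\Big|\sum_{j=0}^{h-1}(\rho z)^j\Big|^2 .$$

This even trigonometric polynomial has degree $h$ and vanishes at $z=1$. Its coefficient at $z^h$ is $-\sigma$. For $0<s<h$, its coefficient at $z^s$ is $-W_s$, where

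$$W_s=2\sigma\tanh(\nu/2)\sinh((h-s)\nu).$$

So it equals $\sigma|1-z^h|^2+\sum_{s=1}^{h-1}W_s|1-z^s|^2$. Comparing second differences in $h$, and the values at $h=0,1$, gives

$$\sum_{s=1}^{h-1}s\sinh((h-s)\nu)=\frac{\sinh h\nu-h\sinh\nu}{2\cosh\nu-2}.$$

Hence $\sigma+\sum_ssW_s/h=\kappa\sigma$, and

$$|1-\sigma z^h|^2\big(q_\lambda(z)-\kappa q_\mu(z^h)\big)=\sum_{s=1}^{h-1}W_s\Big(|1-z^s|^2-\frac sh|1-z^h|^2\Big).$$

Let $m_t=\sum_{j\ge0}\sigma^jx_{t-jh}$ and $G(s)=\sum_t(m_t-m_{t-s})^2$, where $t$ runs over the cycle. The form in question equals

$$\sum_{s=1}^{h-1}W_s\,\Delta(s),\qquad\text{where }\Delta(s)=G(s)-\frac shG(h).\tag{4}$$

If $x$ is block-constant, so is $m$. Each jump of $m$ is then counted $s$ times in $G(s)$ for $s\le h$, and (4) vanishes. This proves the equality statement.

*Integrality.* Now let $x$ be $0/1$-valued. We claim that for positive integers $s_1,\dots,s_\ell$,

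$$s_1+\dots+s_\ell=h\quad\Longrightarrow\quad\Delta(s_1)+\dots+\Delta(s_\ell)\ge0.\tag{5}$$

Comparing Fourier coefficients shows that, for $|\zeta|=1$,

$$\frac1{|1-\sigma\zeta|^2}=\frac{1-\sigma}{1+\sigma}\sum_{k\ge1}\sigma^{k-1}|1+\zeta+\dots+\zeta^{k-1}|^2 .$$

So $G$ is a positive combination of the functions $G_k(s)=\sum_t(S_t-S_{t-s})^2$, where $S_t=\sum_{j=0}^{k-1}x_{t-jh}$. The $S_t$ are integers, and $S_t-S_{t-h}=x_t-x_{t-kh}$ lies in $\{-1,0,1\}$. By integrality and the triangle inequality,

$$\sum_iG_k(s_i)\ge\sum_i\sum_t|S_t-S_{t-s_i}|\ge\sum_t|S_t-S_{t-h}|=G_k(h).$$

This proves (5).

*Summing over compositions.* Among the ordered ways to write $h$ as a sum of $i+2$ positive integers, a given part equals $s$ in exactly $\binom{h-s-1}{i}$. Summing (5) over these compositions gives

$$\sum_{s=1}^{h-1}\binom{h-s-1}{i}\Delta(s)\ge0\qquad\text{for all }i\ge0.\tag{6}$$

By the binomial theorem,

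$$2\sinh((h-s)\nu)=\sum_{i\ge0}\binom{h-s-1}{i}\Big[e^\nu(e^\nu-1)^i-e^{-\nu}(e^{-\nu}-1)^i\Big].$$

Every bracket is positive because $e^\nu-1>1-e^{-\nu}$. Thus (4) is a positive combination of the sums in (6). $\square$

## 4 Minimax Prediction on Binary Polytopes

Call a polytope *binary* if each coordinate takes at most two values on its vertices. Examples are intervals, boxes, the probability simplex and the set of doubly stochastic matrices. Applied coordinatewise, (3) holds for every sequence of vertices of such a polytope.

The right side of (3) describes $h$ one-step games in which the offline value is weighted by $\kappa$. We solve these by the recursion of [1], with a new starting matrix:

$$R_n=I-\kappa\big(I-(I+\mu K_n)^{-1}\big),\qquad R_k=\begin{pmatrix}A_k&b_k\\b_k^{\mathsf T}&c_k\end{pmatrix},\qquad R_{k-1}=A_k+b_kb_k^{\mathsf T}.\tag{7}$$

**Lemma 4.** *We have $c_k\ge0$, and the entries of $b_k$ are nonnegative with sum at most one. For all $y_1,\dots,y_n\in\mathbb R^d$, writing $Y_k=[y_1\cdots y_k]$,*

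$$\sum_{k=1}^n\|y_k-Y_{k-1}b_k\|^2-\kappa L^*_\mu(y)=\sum_{k=1}^nc_k\|y_k\|^2.\tag{8}$$

*Proof.* Let $P$ be the $T\times n$ matrix of block indicators. The equality in Theorem 3 gives

$$R_n=h^{-1}P^{\mathsf T}(I+\lambda K_T)^{-1}P.\tag{9}$$

So $R_n$ is entrywise nonnegative with unit row sums. If $R_k$ is nonnegative with row sums at most one, then so is $R_{k-1}$, since $R_{k-1}\mathbf 1\le A_k\mathbf 1+b_k\le\mathbf 1$.

For (8), put $V_k=\operatorname{tr}(Y_k(I-R_k)Y_k^{\mathsf T})$. Expanding gives $V_k+c_k\|y_k\|^2=V_{k-1}+\|y_k-Y_{k-1}b_k\|^2$. Sum over $k$, using $V_0=0$ and $V_n=\kappa L^*_\mu(y)$. $\square$

**Theorem 5.** *Let $\mathcal X$ be a binary polytope and $T=nh$. The minimax regret and a minimax strategy for (1) are*

$$\mathcal R^*_T=h\sum_{k=1}^nc_k\qquad\text{and}\qquad a_{(k-1)h+i}=\sum_{j<k}b_{k,j}\,x_{(j-1)h+i}\quad(1\le i\le h).$$

*For any other $\mathcal X$ we have $\mathcal R_T^*\ge h\sum_kc_k$, with equality if $h=1$.*

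*Proof.* For the upper bound, Lemma 2(b) lets us assume that the outcomes are vertices. Apply (3), and then (8) to each subsequence. The regret is at most $h\sum_kc_k$. For $h=1$, (3) is an identity, so this bound holds on every $\mathcal X$.

For the lower bound, recall that the centre of the smallest enclosing ball lies in the convex hull of its contact points with $\mathcal X$. So there is a mean-zero distribution $D$ on the unit vectors in $\mathcal X$. Let $y_k$ copy $y_j$ with probability $b_{k,j}$, and be a fresh draw from $D$ with the remaining probability. Play $y_k$ throughout block $k$.

Every prediction for block $k$ depends only on $y_1,\dots,y_{k-1}$, given which $y_k$ has mean $Y_{k-1}b_k$. The expected loss of any learner is thus at least $h\sum_k\mathbb E\|y_k-Y_{k-1}b_k\|^2$. By Theorem 3, the offline value is $h\kappa L^*_\mu(y)$. Since $\|y_k\|=1$, (8) shows that the expected regret is at least $h\sum_kc_k$. $\square$

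### 4.1 Computation, Other Penalties

Let $g_j=\cosh((j-\frac12)h\nu)$ and $C=2\tanh(h\nu/2)/\sinh(T\nu)$. Direct substitution gives $(I+\mu K_n)^{-1}_{jk}=Cg_jg_{n+1-k}$ for $j\le k$. Induction in (7) then yields

$$b_{k,j}=\beta_kg_j,\qquad c_k=1-\kappa+\beta_kg_k,\qquad\text{where }\ \beta_k=\kappa Cg_{n+1-k}+\sum_{j>k}\beta_j^2 .$$

The learner keeps one running sum per subsequence and spends $O(d)$ operations per round.

Theorem 5 also extends to fractional smoothness penalties $K_T^\gamma$ with $0<\gamma<1$. The classical formula

$$\frac1{1+s^\gamma}=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac1{1+\ell s}\cdot\frac{\ell^{\gamma-1}\,d\ell}{1+2\ell^\gamma\cos\pi\gamma+\ell^{2\gamma}}\qquad(s\ge0)$$

writes $(I+\lambda K_T^\gamma)^{-1}$ as an average of matrices $(I+\lambda'K_T)^{-1}$. By (9), both sides of (3) are affine in this matrix. So the proofs of Lemma 4 and Theorem 5 apply with $R_n=h^{-1}P^{\mathsf T}(I+\lambda K_T^\gamma)^{-1}P$.

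### 4.2 The Steady State

We return to (1). Since $\kappa\sigma=\frac1h\sum_{j=0}^{h-1}\rho^{2j+1}$ lies in $(0,1)$, there is a unique solution $c=c_\square\in(0,1)$ of

$$\sigma c+(1-\sigma)\sqrt c=1-\kappa\sigma.\tag{10}$$

**Theorem 6.** *Let $\mathcal X$ be a binary polytope and $T$ a multiple of $h$. Then*

$$c_\square T\le\mathcal R^*_T\le c_\square T+\sqrt\lambda .$$

*The upper bound is achieved by the filter with $a_1=\dots=a_h=0$ and*

$$a_t=\sigma a_{t-h}+(1-\sigma)(1-\sqrt{c_\square})\,x_{t-h}.\tag{11}$$

*Every other filter has worst-case regret at least $(c_\square+\delta)T$ for some $\delta>0$ and all large $T$.*

*Proof.* Write $c=c_\square$. On each subsequence, (11) maps outcomes to errors by the transfer function $F(\zeta)=(1-\eta\zeta)/(1-\sigma\zeta)$, where $\eta=1-(1-\sigma)\sqrt c$. By (10), $\eta=\sigma(\kappa+c)$. Using $|1-\eta\zeta|^2=(1-\eta)^2+\eta|1-\zeta|^2$, we find

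$$|F|^2=\kappa q_\mu+c .$$

By Parseval's identity and Lemma 1(b), the loss on $x^{(i)}$ is at most $cn+\kappa L^*_\mu(x^{(i)})+\kappa/\sinh h\nu$. Sum over $i$ and use Lemma 2(b) and (3). The regret is at most $cT+1/\sinh\nu$.

The weights of (11) are nonnegative and sum to $1-\sqrt c$. Use them as copying probabilities for the adversary of Theorem 5, so that (11) predicts the conditional mean. Its loss is

$$h\int(\kappa q_\mu+c)\|y(\zeta)\|^2-O(1),$$

because the errors of the zero-padded sequence decay geometrically after the last block. By Lemma 1(a) and the equality in Theorem 3, its regret is at least $cT-O(1)$. No learner does better in expectation, so Lemma 2(a) gives $\mathcal R^*_T\ge cT$.

Finally, let $a'$ be another filter. Against this adversary, its expected regret exceeds that of (11) by $\sum_t\mathbb E\|a'_t-a_t\|^2$. Let $j$ be the smallest lag at which the two filters differ, and let $\epsilon\ne0$ be the difference in weights. If $t-j$ is the first round of block $k$, then $a_t'-a_t$ equals $\epsilon y_k$ plus a function of earlier blocks. The conditional variance of $y_k$ is at least $1-(1-\sqrt c)^2>0$. There are $n-O(1)$ such rounds, which proves the last claim. $\square$

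## 5 Norm-bounded Vector Data

On the ball, the regret is determined by one critical frequency. For $\omega\in(0,\pi)$, define $c\in(0,1)$, $\alpha\in(\rho,1)$ and two angles in $(0,\pi)$ by

$$c=\frac1{1+4\lambda\sin^2(\omega/2)},\qquad\frac{\alpha}{(1-\alpha)^2}=\lambda\,\frac{1+c}c,\qquad\phi_\rho=\arg(e^{i\omega}-\rho),\qquad\phi_\alpha=\arg(e^{i\omega}-\alpha).$$

Consider the equation

$$(h-1)\omega+\phi_\rho+\phi_\alpha=\pi.\tag{12}$$

Its left side is continuous in $\omega$, with limits $0$ and $(h+1)\pi$ at the endpoints, so it has a root. Fix one, and let $c_\circ$ be the corresponding $c$.

**Theorem 7.** *For $\mathcal X=\mathcal B_d$ with $d>h$, and every $T$,*

$$c_\circ T\le\mathcal R^*_T\le c_\circ T+\sqrt\lambda .$$

*The upper bound holds in every dimension and is achieved by the filter (13).*

In particular, the root of (12) is unique. The proof uses the function

$$\psi(z)=\psi_0\,\frac{1-\rho z}{1-\alpha z},\qquad\psi_0=\frac{1-\alpha}{(1-\rho)\sqrt{c_\circ}} .$$

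By (2), $|\psi|^{-2}=q_\lambda+c_\circ$ on the circle, and so $|\psi(e^{i\omega})|=1$. The Taylor coefficients $\psi_j$ are positive because $\alpha>\rho$. Let $\Psi$ be the $h\times h$ lower triangular Toeplitz matrix with entries $\psi_{j-k}$.

**Lemma 8.** *Let $u_j=\sin(j\omega+\phi_\alpha)$ for $0\le j<h$, and let $\tilde u$ be the reversal of $u$. Then $\Psi u=\tilde u$ and $\|\Psi\|=1$.*

*Proof.* By (12), $\tilde u_j=\sin(j\omega+\phi_\rho)$ and all $u_j$ are positive. Put $M=|e^{i\omega}-\alpha|=\psi_0|e^{i\omega}-\rho|$. Then $\tilde u_0=\psi_0\sin\omega/M=\psi_0u_0$. For $0<j<h$,

$$\tilde u_j-\alpha\tilde u_{j-1}=M\sin\big((j-1)\omega+\phi_\rho+\phi_\alpha\big)=\psi_0(u_j-\rho u_{j-1}).$$

These equations say that $\Psi u=\tilde u$. Reversing the rows of $\Psi$ gives a symmetric nonnegative matrix with positive eigenvector $u$ and eigenvalue one. By Perron–Frobenius, its norm is one. $\square$

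### 5.1 Lower Bound

Let $u(z)=\sum_{j<h}u_jz^j$, rescaled so that $f=\psi u$ has $\sum_jf_j^2=1$. By Lemma 8,

$$\sum_{j<h}f_j^2=\|u\|^2=\int(q_\lambda+c_\circ)|f|^2=c_\circ+\int q_\lambda|f|^2 .$$

The adversary plays $x_t=\sum_{s=1}^tf_{t-s}\xi_s$, with unit vectors $\xi_s$ chosen as follows. Since $f_{j+1}=\alpha f_j$ for $j\ge h$, the vectors

$$\sum_{s<t}f_{t+j-s}\,\xi_s,\qquad j=0,1,2,\dots,$$

span a space of dimension at most $h$. As $d>h$, some unit vector is orthogonal to all of them. Let $\xi_t$ be that vector times a fresh uniform sign.

Each term in the sum defining $x_t$ is then orthogonal to the sum of its predecessors. So $\|x_t\|^2=\sum_{j<t}f_j^2\le1$, and the data are admissible.

The $\xi_t$ are martingale differences. Any learner therefore has expected loss at least $\sum_{j<h}f_j^2$ in each round $t\ge h$. To bound the offline value, extend $x$ by setting $\xi_t=0$ outside $1,\dots,T$. Lemma 1(a) gives

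$$\mathbb EL^*_\lambda(x)\le\int q_\lambda|f|^2\,\mathbb E\|\xi(z)\|^2=T\int q_\lambda|f|^2 .$$

Hence $\mathcal R^*_T\ge c_\circ T-h$. Lemma 2(a) improves this to $\mathcal R^*_T\ge c_\circ T$.

### 5.2 Upper Bound

We use the Carathéodory–Fejér theorem in Schur's form (see [13]): if the lower triangular Toeplitz matrix of $\psi_0,\dots,\psi_{h-1}$ has norm at most one, then some analytic function $B$ on the unit disc satisfies $|B|\le1$ and $B(z)=\psi(z)+O(z^h)$.

The coefficient sequence of $Bu$ has norm at most $\|u\|$, and it begins with $\Psi u=\tilde u$, which already has that norm. So $B=\tilde u/u$. This rational function has modulus one on the circle, and it has no pole in the closed disc because it is bounded there. Define a filter by

$$1-\sum_{j\ge h}w_jz^j=\frac{B(z)}{\psi(z)}=\frac{(1-\alpha z)\,\tilde u(z)}{\psi_0(1-\rho z)\,u(z)}.\tag{13}$$

The interpolation condition ensures that no lag below $h$ occurs. On the circle, (13) has squared modulus $q_\lambda+c_\circ$. By Parseval's identity and Lemma 1(b), the loss of the filter is at most

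$$\int(q_\lambda+c_\circ)\|x(z)\|^2\le L^*_\lambda(x)+c_\circ T+\sqrt\lambda.$$

This proves Theorem 7. $\square$

**Corollary 9.** *Every outcome set satisfies $c_\square\le c(\mathcal X)\le c_\circ$. Moreover, $c_\square=c_\circ$ if and only if $h=1$.*

*Proof.* The bounds and the case $h=1$ follow from Theorems 5–7. Suppose $c_\square=c_\circ$. Then (13) attains the optimal regret per round on $[-1,1]$, so it equals (11) by Theorem 6. Hence $q_\lambda(z)+c_\circ$ is a function of $z^h$. But $q_\lambda$ vanishes only at $z=1$, which forces $h=1$. $\square$

## 6 Dependence on the Lead Time

Always predicting the centre has worst-case regret one per round. We call $1-c(\mathcal X)$ the *skill*: it is the largest improvement on this guarantee that the observations make possible.

**Theorem 10.**

*(a) If $h/\sqrt\lambda\to0$, then $c(\mathcal X)\sim h/\sqrt\lambda$ for every $\mathcal X$.*

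*(b) If $\lambda\to\infty$ and $h/\sqrt\lambda\to\tau\in(0,\infty)$, then $c_\square$ and $c_\circ$ converge to the respective solutions of*

$$e^{-\tau}c+(1-e^{-\tau})\sqrt c=1-\frac{1-e^{-2\tau}}{2\tau}\qquad\text{and}\qquad\tau\sqrt{\frac{1-c}{c}}=\arcsin\sqrt c+\arcsin c .$$

*(c) If $h/\sqrt{1+\lambda}\to\infty$, then*

$$1-c_\square\sim\frac{2\lambda}{h\sqrt{1+4\lambda}},\qquad\text{whereas}\qquad1-c(\mathcal B_d)\sim\frac{\pi^2\lambda}{h^2}\quad\text{for every }d\ge2 .$$

*(d) For fixed $\lambda$ and any fixed polytope, the skill is $\Theta(1/h)$.*

*Proof.* (a) Here $1-\sigma\sim1-\kappa\sigma\sim h/\sqrt\lambda$, so (10) gives $c_\square\sim h/\sqrt\lambda$. For the upper bound, Cauchy–Schwarz gives $\sum_t\|\hat a_t-\hat a_{t-h}\|^2\le h^2\sum_t\|\hat a_t-\hat a_{t-1}\|^2$. Thus, for all data,

$$L^*_\lambda(x)\ge\sum_iL^*_{\lambda/h^2}(x^{(i)}).\tag{14}$$

By interleaving, $c(\mathcal X)$ is at most the one-step regret per round at parameter $\lambda/h^2$. By Corollary 9 and the estimate just made, this is also asymptotic to $h/\sqrt\lambda$.

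(b) The first equation is the limit of (10). For the second, $\phi_\rho,\phi_\alpha\ge\omega$ implies $\omega\le\pi/(h+1)$, so $\sqrt\lambda\,\omega$ is bounded. Along a subsequence on which it tends to $v$,

$$c_\circ\to c=\frac1{1+v^2},\qquad\sqrt\lambda(e^{i\omega}-\rho)\to1+iv,\qquad\sqrt\lambda(e^{i\omega}-\alpha)\to\frac1{\sqrt{2+v^2}}+iv .$$

Then (12) becomes $\tau v+\arccos\sqrt c+\arccos c=\pi$. This is the stated equation, whose solution is unique by monotonicity.

(c) Since $\nu\ge1-\rho\ge1/(1+\sqrt\lambda)$, we have $h\nu\to\infty$ and $\sigma\to0$. Equation (10) can be written as

$$(1-c_\square)\Big(\sigma+\frac{1-\sigma}{1+\sqrt{c_\square}}\Big)=\frac{1-\sigma^2}{2h\sinh\nu}.$$

So $1-c_\square\sim1/(h\sinh\nu)$, which is the first claim.

Next, $\omega\le\pi/(h+1)$ gives $c_\circ\to1$. Also $\phi_\rho\le\phi_\alpha\le\omega/(1-\alpha)$ and $1/(1-\alpha)\le1+\sqrt{\lambda(1+c_\circ)/c_\circ}=o(h)$. Thus (12) gives $\omega\sim\pi/h$, and

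$$1-c(\mathcal B_d)\ge1-c_\circ\sim\pi^2\lambda/h^2 .$$

For the reverse inequality we need an adversary in the plane. We use the minimum-shift keying signal from digital communication [14]. Let $m=\lceil h/2\rceil$. Put $p_j=\sin(\pi j/(2m))$ for $0<j<2m$, and $p_j=0$ otherwise. With orthonormal vectors $e_0,e_1$ and independent uniform signs $\varepsilon_k$, play

$$x_t=\sum_{k\in\mathbb Z}\varepsilon_k\,p_{t-km}\,e_{k\bmod2}.$$

This sequence lies on the unit circle and turns through an angle $\pi/(2m)\le\pi/h$ per round. The comparator $\hat a=x$ therefore pays at most $\pi^2\lambda/h^2$ per round. Each sign affects only $2m-1\le h$ consecutive rounds, so $x_t$ has mean zero and is independent of $x_1,\dots,x_{t-h}$. Every learner pays at least one per round in expectation. Hence $1-c(\mathcal B_d)\le\pi^2\lambda/h^2$.

(d) The upper bound follows from (c) and Corollary 9. For the lower bound, let $\delta$ be the least distance between vertices and put $\epsilon=\lambda\delta^2/(4h(1+4\lambda))<1$. Predict $a_t=\epsilon x_{t-h}$ for $t>h$, and zero before.

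By Lemma 2(b), it suffices to consider a sequence of vertices, say with $N$ changes. Each loss after round $h$ is at most $1-\epsilon+\epsilon\|x_t-x_{t-h}\|^2$, so the total is at most $h+(1-\epsilon)T+4\epsilon hN$. Since $\|K_T\|\le4$, the offline value is at least $\lambda\delta^2N/(1+4\lambda)=4\epsilon hN$. The skill is therefore at least $\epsilon$. $\square$

For comparison, interleaving the one-step strategy through the elementary bound (14) certifies a skill of only $(2+o(1))\lambda/h^2$ at long lead times, by (10). This falls short of the optimum by a factor $\pi^2/2$ on the ball, and by an unbounded factor on the interval.

## 7 Discussion

At lead time one, the minimax regret depends on the outcome set only through its radius. At longer lead times it also depends on how cheaply the data can move between extreme points. Binary polytopes are the easiest sets of a given radius, and high-dimensional balls have the largest regret per round.

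Several questions remain. For balls with $2\le d\le h$ we have sharp asymptotics at short and long lead times, but otherwise only the bounds $c_\square\le c(\mathcal B_d)\le c_\circ$. We do not know the least dimension at which $c_\circ$ is reached. For polytopes that are not binary, the constant in the $1/h$ law is open. Finally, Theorem 3 covers first-order and fractional increments, and we have no counterpart for higher-order smoothness.

## References

[1] W. M. Koolen, A. Malek, P. L. Bartlett and Y. Abbasi-Yadkori. Minimax time series prediction. *NIPS*, 2015.

[2] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48, 2002.

[3] P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

[4] A. Korotin, V. V'yugin and E. Burnaev. Aggregating strategies for long-term forecasting. arXiv:1803.06727.

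[5] Y. Wan, C. Yao, Y. Ma, M. Song and L. Zhang. Non-stationary delayed online convex optimization: from full-information to bandit setting. arXiv:2305.12131.

[6] H. Qiu, A. Jacobsen, E. Esposito and M. Zhang. Parameter-free dynamic regret: time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902.

[7] W. M. Koolen, A. Malek and P. L. Bartlett. Efficient minimax strategies for square loss games. *NIPS*, 2014.

[8] P. L. Bartlett. *Topics in Prediction and Learning*, Lecture 1. CREST, ENSAE, 2017.

[9] O. Sabag and B. Hassibi. Regret-optimal filtering for prediction and estimation. arXiv:2101.10357.

[10] C. Foias, A. Tannenbaum and G. Zames. Weighted sensitivity minimization for delay systems. *IEEE Transactions on Automatic Control*, 31, 1986.

[11] J. Abernethy, P. L. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

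[12] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[13] D. Sarason. Generalized interpolation in $H^\infty$. *Transactions of the American Mathematical Society*, 127, 1967.

[14] S. Pasupathy. Minimum shift keying: a spectrally efficient modulation. *IEEE Communications Magazine*, 17, 1979.
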